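# BoxE versus Bilinear Models: A Linear Simulation and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

BoxE is usually analyzed as a region-based model, but it is trained and evaluated with a scoring function whose slopes depend on the widths of its boxes. We ask how this model compares, dimension for dimension, with bilinear models. Box membership in dimension $d$ turns out to be a special case of SimplE in dimension $2d$. For the Euclidean scoring function, the inclusion is reversed: BoxE in dimension $2D+1$ reproduces the ranking of every $D$-dimensional DistMult, CP, or SimplE model. There is no efficient converse. Reproducing the rankings of a *two-dimensional* BoxE model on $N$ entities can require bilinear dimension $\lfloor N/2\rfloor-1$. Merely placing the true facts of a $d$-dimensional BoxE model above the false ones can require dimension $2^{\Omega(d)}$, and this is tight when the norms are squared. Both lower bounds apply to every model with a dot-product output layer.

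## 1 Introduction

Embedding models for knowledge graph completion are commonly divided into translational, bilinear, and neural models. BoxE, introduced by Abboud, Ceylan, Lukasiewicz, and Salvatori [1], is a translational model that represents relations by boxes. On knowledge graphs it is fully expressive, as are most bilinear models.

Full expressiveness does not tell us which of two models is more compact. A finer question is whether *every* embedding of one model can be converted into an embedding of the other, with the same predictions and a comparable dimension. For TransE with the Euclidean norm, such a conversion exists: its rankings in dimension $d$ are rankings of the bilinear model RESCAL in dimension $2d+1$ [14]. Is BoxE also a bilinear model in disguise?

The answer depends on a design choice particular to BoxE. Its distance function has slope $1/w$ inside a box and slope $w$ outside, where $w$ is the width plus one. These slopes were introduced to help training. We show that they also change what the model can represent. Our results are as follows:

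- Box membership is bilinear, with a linear increase in dimension.
- The Euclidean score, used in 11 of the 12 configurations reported in [1], simulates DistMult, CP, SimplE, and ComplEx with a linear increase in dimension.
- The rankings of this score can require bilinear dimension linear in the number of entities, already for $d=2$. With one relation, this cannot happen for $d=1$.
- Its true/false predictions can require bilinear dimension $2^{\Omega(d)}$. We prove a matching upper bound for squared norms.

To our knowledge, this comparison has not been studied before. All proofs are in the appendix.

## 2 Comparing Embedding Models: Problem and Definitions

We fix a set $\mathbf E$ of $N$ entities and a finite set $\mathbf R$ of binary relations. A *knowledge graph (KG)* is a set of facts $r(h,t)$. These facts are *true*, and all others are *false*. A *query* is a pair $(r,h)$, and its candidate answers are the tails $t$. A function of $(h,t)$ is *separable* if it has the form $X(h)+Y(t)$.

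**Bilinear models.** A *SimplE* model [12] of dimension $D$ assigns to $r(h,t)$ the value

$$A(r,h,t)=\sum_{k=1}^D\Big(c_k(r)X_k(h)Y_k(t)+c'_k(r)X_k(t)Y_k(h)\Big),$$

and prefers facts with higher values. *CP* is the case $c'=0$, and DistMult additionally has $X=Y$. A ComplEx model of dimension $D$ is a SimplE model of dimension $3D$.

A *linear decoder* [2] of dimension $D$ is any model of the form $A(r,h,t)=\langle u_{r,h},v_t\rangle$ with $u_{r,h},v_t\in\mathbb R^D$. CP, RESCAL, and TuckER with entity dimension $D$ are linear decoders of dimension $D$, while SimplE and ComplEx are linear decoders of dimension $2D$. Neural models with a dot-product output layer are also linear decoders.

**Agreement between models.** We use three notions:

- A model *classifies* a KG if the true facts are exactly those on the preferred side of some threshold.
- A model *separates* a KG if, for each query, it strictly prefers every true answer to every false answer. This is weaker than classification. It amounts to a perfect filtered mean reciprocal rank on tail queries.
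- A model *reproduces the rankings* of another if, for each query, it retains all strict preferences of the other.

The *sign-rank* of a real matrix without zero entries is the least rank of a real matrix with the same signs.

## 3 Related Work

**Region-based models.** Theoretical studies of BoxE and its descendants concern box membership and box containment [1, 4, 6, 13]. Charpenay and Schockaert [6] question whether embeddings trained with the BoxE distance still define regions. Our results show that the two readings of the model differ sharply in representational power.

**Bilinear models.** Wang, Gemulla, and Li [14] compare models through the rankings that they produce, and we follow this approach. Expanding a squared distance is a familiar way to relate distance-based and bilinear scores [15]. Badreddine, van Krieken, and Serafini [2] show that linear decoders need dimension $N-1$ to realize all rankings, and they relate the dimension needed for a given KG to its sign-rank. Our hard instances must additionally be produced by small BoxE models. For rankings, we use the cyclic preference profile, whose high dimension is due to Bogomolnaia and Laslier [3].

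**Sign-rank.** The closest lower bound is that of Chattopadhyay and Mande [7], who give a decision list of $\ell$ equality tests with sign-rank $2^{\Omega(\ell^{1/3})}$. Together with our Lemma 4.1, it would yield a separation of $2^{\Omega(d^{1/3})}$. Like them, we combine Forster's theorem [8] with Fourier analysis. We reach an exponent linear in $d$ by a different construction. One ingredient is a variant of the low-dimensional matrices with small discrepancy found by Hatami, Hosseini, and Lovett [11].

Our upper bounds use the standard device of selecting a dominant term with large exponentials. Related closure properties of sign-rank appear in [9, 10]. Bun and Juvekar [5] show that intersections can increase sign-rank superpolynomially.

## 4 The BoxE Scoring Function

In this section, we recall the model of [1] and isolate the property behind our separations.

**Representation.** Each entity $a$ has a base position $e_a\in\mathbb R^d$ and a bump $b_a\in\mathbb R^d$. Each relation $r$ has two boxes $r^{(1)},r^{(2)}\subseteq\mathbb R^d$. The *head embedding* of $r(h,t)$ is $e_h+b_t$, and its *tail embedding* is $e_t+b_h$. The fact holds *by membership* if these lie in $r^{(1)}$ and $r^{(2)}$, respectively.

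**Scoring function.** For an interval $I=[c-\rho,c+\rho]$ with $\rho\ge0$, put $w=1+2\rho$ and $\kappa=\rho(w-1/w)$. Define

$$\phi_I(z)=\begin{cases}|z-c|/w&\text{if }z\in I,\\ w|z-c|-\kappa&\text{otherwise.}\end{cases}$$

For a box, $\phi$ is applied coordinate by coordinate, which is the reading of [1] that makes the distance continuous. The $L^x$ score is

$$\operatorname{score}(r(h,t))=\|\phi_{r^{(1)}}(e_h+b_t)\|_x+\|\phi_{r^{(2)}}(e_t+b_h)\|_x,$$

and lower scores are preferred. In the *squared* $L^2$ score, each of the two Euclidean norms is squared.

**Concave kinks.** The function $\phi_I$ is convex. However, a quadratic can be cancelled using other coordinates, and what remains of $\phi_I^2$ need not be convex. Let

$$g(Z)=\min(Z^2,|Z|),\qquad I_\rho=[-\rho,\rho],\qquad I^*=[-\tfrac12,0].$$

For fixed $Z$ and $\rho\to0$, we have

$$\phi_{I_\rho}(\rho Z)^2=w^2\rho^2Z^2-8\rho^3g(Z)+O(\rho^4).\tag{1}$$

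At the boundary of a fixed interval, we instead have

$$\phi_{I^*}(z)=\tfrac16+\tfrac{13}{12}z+\tfrac5{12}|z|\qquad(z\ge-\tfrac14).\tag{2}$$

Since $g(Z)=|Z|$ on integers, BoxE has access to absolute values with *both* signs.

**Lemma 4.1.** *Let $H,T$ be disjoint sets of entities, and let*

$$S=Z_0+\sum_{i=1}^{p}|Z_i|-\sum_{j=1}^{p'}\lambda_j\,g(Z'_j),$$

*where all $Z_i,Z'_j$ are separable functions on $H\times T$ and all $\lambda_j>0$. There is a constant $C>0$ and, for all small $\rho>0$, a BoxE model of dimension $p+2p'+1$ with one relation, whose $L^2$ score on $H\times T$ is*

$$\sqrt{C^2+\rho^3S+O(\rho^4)}.$$

*The tail term of the score vanishes on $H\times T$.*

**Example 4.2.** For integers $i,j$ and $Z=i-j$, the expression $|Z-1|-g(Z)$ equals $1$ if $i\le j$, and $-1$ otherwise. Thus the score can contain a jump whose location depends on the query. ∎

The experiments in [1] apply $\tanh$ to the final embeddings and boxes. We work without this map, but Lemma 4.1 and Theorems 5.2–5.4 also hold with it (Appendix G).

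## 5 Simulations and Separations

Table 1 summarizes the comparison.

**Table 1.** Worst-case dimension needed to pass between bilinear models of dimension $D$ and BoxE models of dimension $d$.

| Reading of BoxE | SimplE to BoxE | BoxE to bilinear: classification | BoxE to bilinear: rankings of one relation |
|---|---|---|---|
| Membership | unbounded | $O(d)$ | – |
| $L^1$ score | unbounded | $2^{O(d)}$ | at most $16^d$ |
| Squared $L^2$ score | at most $2D+1$ | $2^{\Theta(d)}$ | $\Theta(N)$ for $d\ge2$ |
| $L^2$ score | at most $2D+1$ | $2^{\Omega(d)}$ | $\Theta(N)$ for $d\ge2$ |

### 5.1 Membership and the $L^1$ score

For a fixed relation, both membership and the $L^1$ score are governed by a maximum of separable functions. Exponentiation turns such a maximum into a sum of products.

**Theorem 5.1.**

1. *The KG defined by membership in a $d$-dimensional BoxE model is classified by a SimplE model of dimension $2d$.*
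2. *With one relation, the rankings of the $L^1$ score are reproduced by a CP model of dimension $16^d$.*
3. *The KG $\{r(h,t):h\ne t\}$ is classified by a CP model of dimension $3$. BoxE needs $d\ge N/4$ to define it by membership, and $d\ge\frac14\log_2N$ to separate it with the $L^1$ score.*

### 5.2 Simulating bilinear models

With the Euclidean norm, box widths can serve as the relation parameters of a bilinear model.

**Theorem 5.2.** *Let $A$ be a SimplE model of dimension $D$, with any number of relations. There is a BoxE model of dimension $2D+1$ whose $L^2$ score and squared $L^2$ score retain every strict preference of $A$ between any two facts. Moreover, every possible fact holds by membership in this model.*

In particular, ComplEx in dimension $D$ is simulated in dimension $6D+1$. The last sentence of the theorem shows that membership can carry no information at all about the predictions of the score.

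### 5.3 Rankings

For $d=1$, the $L^1$ and $L^2$ scores coincide. By Theorem 5.1, bilinear dimension 16 then suffices for one relation. One more dimension removes any such bound.

**Theorem 5.3.** *For every $N\ge4$, there is a BoxE model with one relation and $d=2$ such that every linear decoder reproducing its $L^2$ rankings has dimension at least $\lfloor N/2\rfloor-1$. The same holds for the squared $L^2$ score.*

Dimension $N$ suffices for arbitrary rankings, so this bound is optimal up to a factor of $2+o(1)$. The proof uses the jump of Example 4.2 to produce all cyclic shifts of one ordering.

### 5.4 Classification

Theorem 5.3 uses the order of all candidates, whereas evaluation only compares true facts with false ones. A cyclic profile gives no separation for this task, since arcs of a circle are cut out by half-planes. Our main lower bound shows that the gap is nevertheless exponential.

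**Theorem 5.4.** *For every $n\ge1$, there is a KG with one relation and $2^{O(n^2)}$ entities such that:*

1. *BoxE classifies it in dimension $8n+1$, with either the $L^2$ score or the squared $L^2$ score.*
2. *Every linear decoder that separates it has dimension at least $2^n-1$.*

The score is built from $n$ local terms, all of which vanish on almost every pair of entities. When a term is active, its sign depends on which side of a parabola a point falls. After Forster's normalization, inner products cannot distinguish the two sides on average, so their average must be almost zero whenever any term is active. We show that their average over all pairs is then at most about $2^{-n}$, which forces rank at least $2^n$.

An exponential upper bound holds independently of the numbers of entities and relations.

**Theorem 5.5.** *Let a $d$-dimensional BoxE model classify a KG $G$, and put $D=16^d(6d+1)^4$.*

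1. *For the $L^1$ score and the squared $L^2$ score, $G$ is classified by a CP model of dimension $D$.*
2. *For the $L^2$ score, $G$ is the intersection of two KGs, each classified by a CP model of dimension $D$.*

## 6 Summary

The boxes of BoxE define a bilinear model, but its Euclidean scoring function does considerably more. It simulates the standard diagonal bilinear models at linear cost. In the other direction, linear decoders can need exponential dimension to match its classifications, and dimension linear in the number of entities to match its rankings.

These are results about representation. The constructions use small differences between real-valued scores, and we make no claim that training finds them. Two gaps remain in Table 1. We do not know whether the two CP models in Theorem 5.5(2) can be replaced by a single model of dimension bounded in terms of $d$. We also do not know whether the exponential bounds for the $L^1$ score are necessary.

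## References

[1] R. Abboud, İ. İ. Ceylan, T. Lukasiewicz, and T. Salvatori. BoxE: A box embedding model for knowledge base completion. *NeurIPS*, 2020.

[2] S. Badreddine, E. van Krieken, and L. Serafini. On the theoretical limitations of embedding-based link prediction. *ICML*, 2026. arXiv:2506.22271.

[3] A. Bogomolnaia and J.-F. Laslier. Euclidean preferences. *Journal of Mathematical Economics*, 43, 2007.

[4] C. Bourgaux, R. Guimarães, R. Koudijs, V. Lacerda, and A. Ozaki. Knowledge base embeddings: Semantics and theoretical properties. *KR*, 2024.

[5] M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

[6] V. Charpenay and S. Schockaert. Capturing knowledge graphs and rules with octagon embeddings. *IJCAI*, 2024.

[7] A. Chattopadhyay and N. S. Mande. A short list of equalities induces large sign rank. *FOCS*, 2018.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

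[9] M. Göös, N. Harms, V. Imbach, and D. Sokolov. Sign-rank of $k$-Hamming distance is constant. *FOCS*, 2025.

[10] H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. *RANDOM*, 2022.

[11] H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.

[12] S. M. Kazemi and D. Poole. SimplE embedding for link prediction in knowledge graphs. *NeurIPS*, 2018.

[13] B. F. Lourenço, H. Morgan, A. Ozaki, A. Pavlović, and E. Sallinger. BoxLitE: A faithful knowledge base embedding based on convex optimization. *KR*, 2026.

[14] Y. Wang, R. Gemulla, and H. Li. On multi-relational link prediction with bilinear models. *AAAI*, 2018.

[15] Z. Zhang, J. Cai, and J. Wang. Duality-induced regularizer for tensor factorization based knowledge graph completion. *NeurIPS*, 2020.

---

# Appendix

In all expansions, the finite vocabulary and the target function are fixed before $\rho\to0$. The error terms are therefore uniform over the facts considered.

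## A Proof of Lemma 4.1 (Kinks of Both Signs)

We first verify the two expansions. For $w=1+2\rho$, we have

$$w^{-2}=w^2-8\rho+O(\rho^2),\qquad \kappa=4\rho^2+O(\rho^3).$$

The left side of (1) is $\rho^2Z^2/w^2$ if $|Z|\le1$, and $(w\rho|Z|-\kappa)^2$ otherwise. Substitution gives (1) in both cases. For (2), note that $\phi_{I^*}(0)=1/6$, with slope $2/3$ on $[-1/4,0]$ and slope $3/2$ to the right of $0$.

Set $b_h=0$ for $h\in H$ and $e_t=0$ for $t\in T$, and let the tail box be $\{0\}$. The tail term then vanishes on $H\times T$. Each coordinate of the head embedding can still be any separable function. We choose these coordinates, and the intervals of the head box, as follows.

**Step 1: Positive terms.** For each $1\le i\le p$, use the coordinate $\frac{36}5\rho^3Z_i$ with interval $I^*$. By (2), its squared distance is

$$\tfrac1{36}+\tfrac{13}5\rho^3Z_i+\rho^3|Z_i|+O(\rho^6).$$

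**Step 2: Negative terms.** For each $j$, write $Z'_j=X(h)+Y(t)$, and put $\rho_j=\lambda_j^{1/3}\rho/2$ and $w_j=1+2\rho_j$. Use two coordinates: $\rho_j(X+Y)$ with interval $I_{\rho_j}$, and $w_j\rho_j(X-Y)$ with interval $\{0\}$. By (1), their squared distances sum to

$$2w_j^2\rho_j^2(X^2+Y^2)-\lambda_j\rho^3g(Z'_j)+O(\rho^4).$$

**Step 3: Correction.** The squared distances so far sum to $p/36+\rho^3S+U+O(\rho^4)$, where $U$ is separable and $U=O(\rho^2)$. Add the coordinate $-U$ with interval $\{-1/2\}$. Its squared distance is $1/4-U+O(\rho^4)$.

This proves the lemma with $C^2=1/4+p/36$. ∎

## B Proof of Theorem 5.1 (Membership and the $L^1$ Score)

**Part 1.** Let $l^{(i)}_r,u^{(i)}_r$ be the lower and upper corners of $r^{(i)}$, and put $f_k(h,t)=e_{h,k}+b_{t,k}$. A fact holds by membership if and only if all $4d$ numbers

$$f_k(h,t)-u^{(1)}_{r,k},\quad l^{(1)}_{r,k}-f_k(h,t),\quad f_k(t,h)-u^{(2)}_{r,k},\quad l^{(2)}_{r,k}-f_k(t,h)\tag{3}$$

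are nonpositive. For $\Lambda>1$, let $\Sigma$ be the sum of $\Lambda^z$ over these numbers $z$. Then $\Sigma\le4d$ on true facts, while $\Sigma\to\infty$ on each false fact as $\Lambda\to\infty$. Finally, $-\Sigma$ is a SimplE model with the $2d$ pairs of entity features

$$(X(a),Y(a))=(\Lambda^{e_{a,k}},\Lambda^{b_{a,k}})\quad\text{and}\quad(\Lambda^{-e_{a,k}},\Lambda^{-b_{a,k}}).$$

**Part 2.** We have $\phi_I(z)=\max(|z-c|/w,\;w|z-c|-\kappa)$, which is a maximum of four affine functions. For one relation, the $L^1$ score is a sum of $2d$ such terms. It is therefore a maximum of $16^d$ separable functions $Z_\sigma$, and

$$\Lambda^{\operatorname{score}}\le\sum_\sigma\Lambda^{Z_\sigma}\le16^d\Lambda^{\operatorname{score}}.$$

For large $\Lambda$, the CP model $-\sum_\sigma\Lambda^{Z_\sigma}$ retains all strict preferences.

**Part 3.** Identify the entities with distinct integers. The CP model $h^2-2ht+t^2$ classifies the KG.

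Now let $F=\max_\sigma(X_\sigma(h)+Y_\sigma(t))$ satisfy $F(h,t)<F(h,h)$ for all $t\ne h$. If $\sigma$ attains the maximum at $(h,h)$, then $h$ is the unique maximizer of $Y_\sigma$. Hence there are at least $N$ indices $\sigma$. Applying this to the maximum of (3) gives $4d\ge N$. Applying it to the $L^1$ score gives $16^d\ge N$. ∎

## C Proof of Theorem 5.2 (Simulating Bilinear Models)

After multiplying $A$ by a positive constant, we may assume $|c_k(r)|,|c'_k(r)|\le1$. For each $k$, introduce two coordinates $(k,+)$ and $(k,-)$, and set

$$e_{a,(k,\pm)}=\rho X_k(a),\qquad b_{a,(k,\pm)}=\pm\rho Y_k(a).$$

In coordinate $(k,\pm)$, center the head interval of $r$ at $0$, and choose its width so that

$$w^{-2}=\tfrac12\mp\tfrac14c_k(r).$$

Define the tail interval in the same way from $c'_k(r)$. Since $w^{-2}\in[1/4,3/4]$, these intervals have positive widths independent of $\rho$. They contain the corresponding coordinates of all embeddings once $\rho$ is small.

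Writing $X=X_k(h)$, $Y=Y_k(t)$, and $c=c_k(r)$, the two coordinates contribute

$$\rho^2\Big[(\tfrac12-\tfrac c4)(X+Y)^2+(\tfrac12+\tfrac c4)(X-Y)^2\Big]=\rho^2(X^2+Y^2-cXY)$$

to the squared head norm.

In one further coordinate, set

$$e_{a,0}=-8\rho^2\sum_kX_k(a)^2,\qquad b_{a,0}=-8\rho^2\sum_kY_k(a)^2,$$

and give every box the interval $[-3/4,1/4]$. A small value $z$ lies in this interval and has squared distance $\frac1{64}+\frac z8+\frac{z^2}4$. The squared head norm is therefore

$$\tfrac1{64}-\rho^2\sum_kc_k(r)X_k(h)Y_k(t)+O(\rho^4).$$

The squared tail norm is the same expression, with $c'_k$ in place of $c_k$ and with $h,t$ exchanged. Thus the $L^2$ score is

$$\tfrac14-4\rho^2A(r,h,t)+O(\rho^4),$$

and the squared $L^2$ score is $\frac1{32}-\rho^2A(r,h,t)+O(\rho^4)$. For small $\rho$, both retain every strict preference of $A$, and all embeddings lie in their boxes. ∎

## D Proof of Theorem 5.3 (Rankings)

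Let $n=\lfloor N/2\rfloor$, and choose distinct entities $h_0,\dots,h_{n-1},t_0,\dots,t_{n-1}$. On the facts $r(h_i,t_j)$, the head and tail embeddings use disjoint parameters. Their four coordinates can therefore be arbitrary separable functions of $(i,j)$.

**Step 1: The model.** Put $Z=i-j$ and $w=1+2\rho$. We use:

- the head embedding $\big(\rho Z,\ \frac{288}5\rho^3(Z-1)\big)$, with box $I_\rho\times I^*$;
- the tail embedding $\big(w\rho(i+j),\ U\big)$, with box $\{(0,-1/6)\}$.

Here $U=O(\rho^2)$ is a separable function chosen below. For $\delta,\eta=O(\rho^2)$, we have

$$\sqrt{(\tfrac16+\delta)^2+\eta}=\tfrac16+\delta+3\eta+O(\rho^4).$$

By (1) and (2), the head and tail norms are, up to $O(\rho^4)$,

$$\tfrac16+\tfrac{312}5\rho^3(Z-1)+24\rho^3\big(|Z-1|-|Z|\big)+3w^2\rho^2(i-j)^2$$

and

$$\tfrac16+U+3w^2\rho^2(i+j)^2.$$

Choose

$$U=-6w^2\rho^2(i^2+j^2)-\tfrac{312}5\rho^3(Z-1)-24\rho^3+\tfrac{48}n\rho^3Z.$$

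Since $|Z-1|-|Z|=1-2\cdot\mathbf 1[i>j]$, we obtain

$$\operatorname{score}(r(h_i,t_j))=\tfrac13-\tfrac{48}n\rho^3\big((j-i)\bmod n\big)+O(\rho^4).\tag{4}$$

Both norms are $1/6+O(\rho^2)$. Hence the squared $L^2$ score is $\frac1{18}+\frac13(\operatorname{score}-\frac13)+O(\rho^4)$, and it gives the same rankings on these facts for small $\rho$.

**Step 2: The rank.** Equation (4) gives the cyclic profile of [3]. We include a short proof of its dimension bound.

Suppose that a linear decoder reproduces the rankings, and let $A_{ij}$ be its value on $r(h_i,t_j)$. With indices modulo $n$,

$$A_{i,i}<A_{i,i+1}<\dots<A_{i,i+n-1}.$$

The matrix $\Delta_{ij}=A_{i,j-1}-A_{ij}$ has negative off-diagonal entries and zero row sums. Deleting its last row and column leaves a strictly diagonally dominant matrix, which is invertible. Hence $\operatorname{rank}A\ge\operatorname{rank}\Delta\ge n-1$. ∎

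## E Proof of Theorem 5.4 (Exponential Separation)

We use one external result.

**Theorem (Forster [8]).** *Let $(u_x)$ be a finite family of at least $s$ vectors in $\mathbb R^s$, any $s$ of which are linearly independent. There is an invertible matrix $P$ such that the unit vectors $\bar u_x=Pu_x/\|Pu_x\|$ satisfy $\mathbb E_x[\bar u_x\bar u_x^{\top}]=\frac1s\mathrm{Id}$, where $x$ is uniform.*

### E.1 The knowledge graph

Fix $n\ge1$, and set

$$\varepsilon=\frac1{2n6^n},\quad k=\frac{169}{\varepsilon^2},\quad m=k^4,\quad q=4k^5,\quad B=3m^2,\quad M=\frac{4B}\varepsilon.$$

All of these except $\varepsilon$ are integers of size $2^{O(n)}$. For integers $\alpha,\beta$, define

$$\psi(\alpha,\beta)=\max(0,\,3m|\alpha|-\alpha^2)-\max(0,\,B-|\beta|).$$

This function is integer-valued, and it vanishes when both $|\alpha|\ge B$ and $|\beta|\ge B$. On integers, it also equals

$$|3m\alpha|+|\beta|-9m^2g\!\left(\frac\alpha{3m}\right)-\tfrac12g(\beta+B)-\tfrac12g(\beta-B).\tag{5}$$

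Identify the group $\Gamma=\mathbb Z_M^2$ with $\{0,\dots,M-1\}^2$. The entities are two disjoint copies $H,T$ of $\Gamma^n$, so there are $2M^{2n}=2^{O(n^2)}$ of them. For $x\in H$ and $y\in T$, let

$$S(x,y)=\tfrac12+\sum_{i=1}^n\psi(x_i-y_i),$$

where the differences are taken in $\mathbb Z^2$, without reduction modulo $M$.

By (5), Lemma 4.1 applies with $p=2n$ and $p'=3n$, and gives a model of dimension $8n+1$. Since $|S|\ge1/2$, for small $\rho$ its score on $H\times T$ is below $C$ exactly when $S<0$.

Let $G$ consist of all facts with $L^2$ score below $C$. For the squared score, use the threshold $C^2$. We check that both scores can be made to classify the same KG, with no true facts outside $H\times T$.

In the last coordinate of the construction, add a constant $\gamma$ to $e_h$ for every $h\in H$, and subtract it from $b_t$ for every $t\in T$. This leaves the embeddings on $H\times T$ and $T\times H$ unchanged. For $\gamma$ large, the scores on $H\times H$ and $T\times T$ exceed the thresholds. On $T\times H$, the head embedding is $0$ and has distance norm exactly $C$, so these facts are false as well. Thus both scores classify

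$$G=\{r(x,y):x\in H,\ y\in T,\ S(x,y)<0\}.$$

Suppose that a linear decoder $A$ of dimension $D$ separates $G$. For each $x\in H$, choose $\theta_x$ strictly above the values of its false answers and strictly below those of its true answers. The matrix $\theta_x-A(r,x,y)$ has rank at most $D+1$ and the same signs as $S$. It therefore suffices to prove that **the sign-rank of $S$ is at least $2^n$**.

### E.2 Two distributions on opposite sides of a parabola

For a signed measure $\nu$ on a finite abelian group, put

$$\|\nu\|_*=\max_\chi\Big|\sum_z\nu(z)\chi(z)\Big|,$$

where $\chi$ ranges over the characters. This norm is multiplicative on product measures, and it is at most $1$ on probability measures.

Choose $\alpha$ uniformly from $\{m+1,\dots,2m\}$, and choose $\ell$ independently and uniformly from $\{1,\dots,q\}$. Let $\mu_\pm$ be the distribution of

$$z=\big(\alpha,\ B-\alpha(3m-\alpha)\pm\ell\big).$$

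We have $2m^2\le\alpha(3m-\alpha)\le9m^2/4$ and $q\le m^2/2$. It follows that

$$z\in[0,B]^2\qquad\text{and}\qquad\psi(z)=\pm\ell.\tag{6}$$

We regard $\mu_\pm$ as measures on $\Gamma$.

**Lemma E.1.** $\|\mu_+-\mu_-\|_*\le\varepsilon$.

*Proof.* Write $\omega(t)=\exp(2\pi\mathrm it)$. Consider the character $\omega(\theta_1z_1+\theta_2z_2)$, where we may take $\tau=|\theta_2|\le1/2$. Its expectations under $\mu_+$ and $\mu_-$ differ in absolute value by $|W|V$, where

$$W=\frac1m\sum_{\alpha=m+1}^{2m}\omega\big(\theta_2\alpha^2+(\theta_1-3m\theta_2)\alpha\big),\qquad V=\frac2q\Big|\sum_{\ell=1}^q\sin(2\pi\ell\tau)\Big|.$$

Clearly $|W|\le1$ and $V\le2$. We use the geometric series bound: for $0<|t|\le1/2$, the sum of $\omega(ta)$ over any interval of integers $a$ has absolute value at most $1/(2|t|)$.

*Case 1: $q\tau\le1/k$.* The inequality $|\sin t|\le|t|$ gives $V\le4\pi q\tau\le4\pi/k$.

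*Case 2: $q\tau\ge k$.* The geometric series bound gives $V\le1/(q\tau)\le1/k$.

*Case 3: $1/k<q\tau<k$.* Then $1/(4k^6)<\tau<1/(4m)$. We apply Weyl differencing, expanding $|W|^2$ and grouping the terms by the difference $j$ of the two values of $\alpha$. For $1\le j<m$, the resulting sum is geometric with frequency of absolute value $2j\tau\le1/2$. Thus

$$|W|^2\le\frac1m+\frac2{m^2}\sum_{j=1}^{m-1}\frac1{4j\tau}\le\frac1{k^4}+\frac{2(1+4\ln k)}{k^2}\le\frac9k.$$

In every case, $|W|V\le13/\sqrt k=\varepsilon$. ∎

### E.3 The rank bound

Let $s$ be the sign-rank of $S$.

**Step 1: Normalization.** Choose $u_x,v_y\in\mathbb R^s$ whose inner products have the signs of $S$. All signs are strict, so a small perturbation puts the $u_x$ in general position. Apply the matrix $P$ of Forster's theorem to the $u_x$, apply $P^{-\top}$ to the $v_y$, and normalize all vectors.

We obtain unit vectors such that $K(x,y)=\langle u_x,v_y\rangle$ has the signs of $S$. For independent uniform $x,y$,

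$$|K|\le1,\qquad\mathbb E|K|\ge\mathbb EK^2=1/s.\tag{7}$$

**Step 2: Averaging.** For a signed measure $\nu$ on $\Gamma^n$, define

$$K[\nu]=\sum_z\nu(z)\,\mathbb E_yK(y+z,y),$$

with addition in the group. Expand $u_x=\sum_\chi\hat u_\chi\chi(x)$ and $v_y=\sum_\chi\hat v_\chi\chi(y)$. Orthogonality of characters gives

$$\mathbb E_yK(y+z,y)=\sum_\chi\langle\hat u_\chi,\hat v_\chi\rangle\chi(z),$$

with the Hermitian inner product. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_\chi|\langle\hat u_\chi,\hat v_\chi\rangle|\le1$. Therefore

$$|K[\nu]|\le\|\nu\|_*.\tag{8}$$

**Step 3: Active terms force small averages.** Let $\mu_0$ be the uniform distribution on $\Gamma$. For $J\subseteq\{1,\dots,n\}$, let $\nu_J^\pm$ be the product distribution with factor $\mu_\pm$ at positions in $J$ and factor $\mu_0$ elsewhere. Changing one factor at a time, Lemma E.1 and (8) give

$$|K[\nu_J^+]-K[\nu_J^-]|\le n\varepsilon.\tag{9}$$

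Draw $y$ uniformly and $z\sim\nu_J^\pm$ independently, and put $x=y+z$ in the group.

- If $i\in J$, the addition wraps around modulo $M$ with probability at most $2B/M\le\varepsilon$. Otherwise, (6) gives $\pm\psi(x_i-y_i)\ge1$.
- If $i\notin J$, then $x_i$ and $y_i$ are independent and uniform. Except with probability at most $4B/M=\varepsilon$, both coordinates of their difference have absolute value at least $B$, and then $\psi(x_i-y_i)=0$.

Under $\nu_J^+$, we therefore have $S>0$ with probability at least $1-n\varepsilon$. If $J\ne\emptyset$, then under $\nu_J^-$ we have $S<0$ with probability at least $1-n\varepsilon$.

For $J\ne\emptyset$, this gives $K[\nu_J^+]\ge-n\varepsilon$ and $K[\nu_J^-]\le n\varepsilon$. Together with (9), we obtain

$$|K[\nu_J^+]|\le2n\varepsilon\qquad(J\ne\emptyset).\tag{10}$$

For $J=\emptyset$, the pair $(x,y)$ is uniform, and $K<0$ with probability at most $n\varepsilon$. By (7),

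$$K[\nu_\emptyset^+]\ge1/s-2n\varepsilon.\tag{11}$$

**Step 4: Amplification.** The signed measure $2\mu_0-\mu_+$ integrates the trivial character to $1$. Since $\mu_0$ annihilates every other character, $\|2\mu_0-\mu_+\|_*\le1$. Its $n$-fold product is

$$\nu=(2\mu_0-\mu_+)^{\otimes n}=\sum_J(-1)^{|J|}2^{n-|J|}\nu_J^+,$$

and $\|\nu\|_*\le1$. The absolute values of the coefficients sum to $3^n$. By (8), (10), and (11),

$$1\ge K[\nu]\ge\frac{2^n}s-2n\varepsilon\,3^n=\frac{2^n}s-2^{-n}.$$

Thus $s\ge2^n/(1+2^{-n})>2^n-1$. As $s$ is an integer, $s\ge2^n$. ∎

## F Proof of Theorem 5.5 (Exponential Upper Bound)

For a fact $r(h,t)$, let $z_1,\dots,z_{2d}$ be the coordinates of its two embeddings, measured from the centers of the corresponding intervals. Let $\rho_j$ be the half-widths, which depend only on $r$, and let $\Phi\in\mathbb R^{2d}$ be the vector of coordinate distances.

**Claim.** For every polynomial $P$ of degree at most $4$, the set of facts with $P(\Phi)>0$ is classified by a CP model of dimension $16^d(6d+1)^4$.

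By subtracting a small positive constant from $P$, we may assume that $P(\Phi)\ne0$ on all facts, without changing this set.

The points $-\rho_j,0,\rho_j$ divide the line into four closed intervals, possibly degenerate. The four functions

$$-3z_j,\qquad2\rho_j-z_j,\qquad2\rho_j+z_j,\qquad3z_j$$

attain their pointwise maximum exactly on these four intervals, respectively.

For $\sigma\in\{1,2,3,4\}^{2d}$, let $\ell_\sigma$ be the sum over $j$ of the function selected by $\sigma_j$. This is a sum of a function of $r$, a function of $h$, and a function of $t$. Hence $\Lambda^{\ell_\sigma}$ is a rank-one tensor in $(r,h,t)$.

On its $\sigma_j$-th interval, $\Phi_j$ agrees with an affine function of $z_j$ whose coefficients depend only on $r$. Let $\Phi^\sigma$ be the vector of these affine functions. Each of its $2d$ entries is a sum of at most three rank-one tensors. Entrywise products of rank-one tensors have rank at most one, so $P(\Phi^\sigma)$ has CP rank at most $(6d+1)^4$. Therefore

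$$A=\sum_\sigma\Lambda^{\ell_\sigma}P(\Phi^\sigma)$$

is a CP model of the claimed dimension.

For a fixed fact, every $\sigma$ that maximizes $\ell_\sigma$ satisfies $\Phi^\sigma=\Phi$. Thus $A$ has the sign of $P(\Phi)$ for large $\Lambda$. There are finitely many facts, so one value of $\Lambda$ works for all of them. This proves the claim.

We may write $G$ as the set of facts with score strictly below some $\theta$. Part 1 follows by taking $P=\theta-\sum_j\Phi_j$ or $P=\theta-\sum_j\Phi_j^2$.

For Part 2, we may assume $\theta>0$, since otherwise $G$ is empty. Let $Q_1,Q_2$ be the squared head and tail norms. Then $\sqrt{Q_1}+\sqrt{Q_2}<\theta$ if and only if

$$\theta^2-Q_1-Q_2>0\qquad\text{and}\qquad(\theta^2-Q_1-Q_2)^2-4Q_1Q_2>0.$$

The claim applies to each of these inequalities. ∎

## G The Hyperbolic Tangent

All intervals used in Appendices A, C, and D lie in $(-1,1)$, so they are images of intervals under $\tanh$. Their distance functions have bounded Lipschitz constants.

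On the facts used in these constructions, each embedding coordinate $z$ is of one of two types: either $z$ and its distance are both $O(\rho)$, or $z=O(\rho^2)$. Since $\tanh z=z+O(|z|^3)$, applying $\tanh$ changes each squared distance by $O(\rho^4)$. All expansions therefore remain valid. This proves Lemma 4.1 and Theorems 5.2 and 5.3 for the model with $\tanh$.

For Theorem 5.4 with $\tanh$, we omit the shift by $\gamma$ and define $G$ separately for each of the two scores, as the set of all facts below the threshold. Its restriction to $H\times T$ is still $\{r(x,y):S(x,y)<0\}$, and the lower bound uses only this restriction. ∎
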